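# Trimming the Attack: A Short Proof of Federated Robustness Certificates under Meta-Distributional Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of certifying a model on an unseen network from loss values reported by $K$ clients of a source network. Najafi, Mahdizadeh Sani and Farnia proved that this is possible when the meta-distributions of the two networks are close in Wasserstein distance. Their proof uses strong duality at two levels and uniform convergence over a dual multiplier. We give a short proof whose only external tool is Hoeffding's inequality: take one nearly worst attack on the population, cancel its most expensive moves, and run it on the sample. The proof also strengthens the theorem. The generalization gap is $5\sqrt{\log(4/\delta)/(2K)}$ for all local sample sizes, the budget needs no inflation, and the transportation cost may be unbounded. We also prove the companion $f$-divergence certificates for the average risk and the risk CDF, under the density-ratio bound used in their original proofs. An example shows that they are false without it.

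## 1. Introduction

In federated learning, a server often has to assess a model without seeing any data. It can ask a few clients for their losses, but the model will be deployed to other clients, possibly from a different population.

Najafi, Mahdizadeh Sani and Farnia [1] describe each population by a *meta-distribution*, that is, the law of a random client's data distribution. For Wasserstein shifts, they let the server divide an attack budget among the observed clients and collect their local adversarial losses. Their Theorem 6.3 says that the most damaging division bounds the risk on every nearby population, up to a vanishing gap.

The proof in [1] dualizes both the population problem and the local problems. The optimal local multipliers depend on the data. One must therefore bound them, prove a Lipschitz estimate, discretize their range, and take a union bound over grid points and clients.

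All of this can be avoided because the desired inequality compares two suprema. The population supremum is not random, so one nearly optimal attack can be fixed before sampling. The empirical supremum only has to be bounded from below, so one feasible point suffices. Applying the fixed attack to the sample almost gives such a point, except that it may overspend. Cancelling the costliest $\eta$-fraction of its moves repairs this. If $\tau$ is the cutoff cost, the cancellation saves at least $\eta\tau$. The remaining costs lie in $[0,\tau]$, so their average is unlikely to exceed its mean by $\eta\tau$. The unknown $\tau$ drops out.

**Our Contribution:** Our main result, Theorem 6.2, implies Theorem 6.3 of [1] at full strength. Its entire proof is one elementary lemma (Appendix B), applied first to the clients and then to their datasets (Appendix E). It uses no duality, covering argument, or existence of optimizers.

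Sections 4 and 5 are independent of that proof and treat the $f$-divergence results, Theorems 5.2 and 5.3 of [1]. As printed, these omit a necessary hypothesis. We prove them with the hypothesis restored, and give a corrected bound without it. Appendix A discusses earlier work and the origins of our tools.

## 2. Notations and Preliminaries

Write $[K]=\{1,\dots,K\}$. Unmarked sums run over $k\in[K]$. Let $\mathcal Z$ be a measurable space and $\mathcal M$ the set of probability measures on it. The model is fixed, and $\ell:\mathcal Z\to[0,1]$ is its measurable loss. The risk on $P\in\mathcal M$ is $R(P)=\mathbb E_P\,\ell$.

A *transportation cost* is a measurable function $c:\mathcal Z\times\mathcal Z\to[0,\infty]$ with $c(z,z)=0$. This includes the costs of [1], where $c$ is bounded and induces a metric. Let $\mathcal W_c(P,Q)$ be the infimum of $\mathbb E\,c(Z,Z')$ over couplings of $Z\sim P$ and $Z'\sim Q$. As in [1], $\mathcal W_c$ and the certificates below are understood to be measurable, so that the statements make sense.

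We use one concentration result.

**Hoeffding's inequality [2].** *Let $\bar\xi$ be the average of $N$ independent random variables with values in $[0,b]$, where $b>0$. For $t>0$, each of the events $\bar\xi\ge\mathbb E\bar\xi+bt$ and $\bar\xi\le\mathbb E\bar\xi-bt$ has probability at most $e^{-2Nt^2}$.*

## 3. Problem Definition

**Data Generation:** The distributions $P_1,\dots,P_K$ are drawn independently from a probability measure $\mu$ on $\mathcal M$. Given these, the clients independently draw datasets $D_k\sim P_k^{\otimes n_k}$, where $n_k\ge1$. The empirical measure of $D_k$ is $\widehat P_k$.

**Server-Client Query Policy:** Client $k$ reports either its ordinary loss $\widehat r_k=R(\widehat P_k)$ or, for a requested radius $\rho\ge0$, its adversarial loss
$$
\widehat{\mathsf{QV}}_k(\rho)=\sup\{R(Q):\mathcal W_c(\widehat P_k,Q)\le\rho\}.
$$
This function of $\rho$ is nondecreasing and takes values in $[0,1]$.

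**Our Problem Setup:** Fix $\delta\in(0,1)$. From these reports, the server must bound the risk under every meta-distribution $\mu'$ within $\varepsilon$ of $\mu$. The bound must hold with probability at least $1-\delta$ over the clients and their data.

## 4. Non-Robust (Ordinary) Guarantees

The $f$-divergence certificates will follow deterministically from an event that involves no shift. Put $r_k=R(P_k)$ and
$$
p(\lambda)=\mu(R\ge\lambda),\qquad p_K(\lambda)=\frac1K\sum\mathbf 1(r_k\ge\lambda),
$$
$$
L=\log\frac{K+2}{\delta},\qquad \gamma=\sqrt{\frac LK},\qquad t_k=\sqrt{\frac{L}{2n_k}}.
$$

**Lemma 4.1.** *With probability at least $1-\delta$,*
$$
r_k\le\widehat r_k+t_k\ \text{ for all }k,\qquad p(\lambda)\le p_K(\lambda)+\gamma\ \text{ for all }\lambda\in\mathbb R. \tag{1}
$$

The second assertion is a weak form of the classical Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [3]. Appendix C gives a direct proof.

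## 5. $f$-Divergence Meta-Distributional Shifts

**Definition 5.1.** Let $f$ be convex and finite on $(0,\infty)$, with $f(1)=0$ and $f(0)=\lim_{t\downarrow0}f(t)$. For $\mu'\ll\mu$, set $\mathcal D_f(\mu'\|\mu)=\mathbb E_\mu f(d\mu'/d\mu)$.

For $\varepsilon\ge0$ and $\Lambda\ge1$, define the admissible weights and the two certificates by
$$
\mathcal A=\Big\{\alpha\in[0,\Lambda]^K:\ \frac1K\sum\alpha_k=1,\ \ \frac1K\sum f(\alpha_k)\le\varepsilon\Big\},
$$
$$
\widehat B=\sup_{\alpha\in\mathcal A}\frac1K\sum\alpha_k\widehat r_k,\qquad
\widehat J(\lambda)=\sup_{\alpha\in\mathcal A}\frac1K\sum\alpha_k\mathbf 1(\widehat r_k\ge\lambda-t_k).
$$

**Theorem 5.2.** *On the event (1), every $\mu'$ with $\mathcal D_f(\mu'\|\mu)\le\varepsilon$ and $d\mu'/d\mu\le\Lambda$ satisfies*
$$
\mathbb E_{\mu'}R\le\widehat B+\Lambda\Big(\gamma+\frac1K\sum t_k\Big),\qquad
\mu'(R\ge\lambda)\le\widehat J(\lambda)+\Lambda\gamma\quad\text{for all }\lambda\in\mathbb R.
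$$

The programs in Theorems 5.2 and 5.3 of [1] have the same objectives, but add slack to the two averaged constraints in $\mathcal A$. Their values are therefore at least ours, and both theorems follow under the hypothesis $d\mu'/d\mu\le\Lambda$.

The proofs in [1] assume this hypothesis. They argue that it is automatic for $\Lambda=1+\kappa\varepsilon$, with $\kappa$ depending only on $f$ and $\delta$, and the printed statements omit it. That omission makes the statements false.

**Remark 5.3 (The ratio bound is needed).** Take $f(t)=t\log t$, $\mathcal Z=\{0,1\}$ and $\ell(z)=z$. Under $\mu$, let a client's distribution be the point mass at $0$ or at $1$, each with probability $1/2$. Choose $\varepsilon\in(0,1)$ with $\kappa\varepsilon<\sqrt\varepsilon$, and let $\mu'$ give the second type probability $(1+\sqrt\varepsilon)/2$. The density ratio $w=1\pm\sqrt\varepsilon$ satisfies $\mathbb E_\mu\, w\log w\le\mathbb E_\mu\, w(w-1)=\varepsilon$, and
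$$
\mathbb E_{\mu'}R=\mu'(R\ge1)=\frac{1+\sqrt\varepsilon}{2}.
$$
Now let $n_k=K\to\infty$. With weights capped at $1+\kappa\varepsilon$, the certificates for these two quantities are almost surely at most $(1+\kappa\varepsilon)/2+o(1)$, whatever the slack. No vanishing gap covers the difference.

The unrestricted ball can still be certified, at the price of one more term. Let $m$ be a subgradient of $f$ at $1$, and put $f_0(t)=f(t)-m(t-1)\ge0$.

**Corollary 5.4.** *Suppose $f_0(\Lambda)>0$. On the event (1), both bounds of Theorem 5.2 hold for every $\mu'$ with $\mathcal D_f(\mu'\|\mu)\le\varepsilon$, after adding $\varepsilon(\Lambda-1)/f_0(\Lambda)$ to their right-hand sides.*

If $f(t)/t\to\infty$, as for the KL and $\chi^2$ divergences, the added term tends to zero as $\Lambda\to\infty$. A slowly growing cap then gives a vanishing gap. The proofs are in Appendix D.

## 6. Wasserstein Meta-Distributional Shifts

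**Definition 6.1.** Let $\|\mu-\mu'\|_{\mathcal W_c}$ be the infimum of $\mathbb E\,\mathcal W_c(P,Q)$ over couplings of $P\sim\mu$ and $Q\sim\mu'$. The robust risk and its empirical certificate are
$$
U(\varepsilon)=\sup\big\{\mathbb E_{\mu'}R:\ \|\mu-\mu'\|_{\mathcal W_c}\le\varepsilon\big\},
$$
$$
\widehat U(\varepsilon)=\sup\Big\{\frac1K\sum\widehat{\mathsf{QV}}_k(\rho_k):\ \rho_k\ge0,\ \ \frac1K\sum\rho_k\le\varepsilon\Big\}.
$$

**Theorem 6.2 (Main theorem).** *For every transportation cost, every $\varepsilon>0$, and all sample sizes $n_k\ge1$, with probability at least $1-\delta$,*
$$
U(\varepsilon)\le\widehat U(\varepsilon)+5\sqrt{\frac{\log(4/\delta)}{2K}}. \tag{2}
$$

The proof is in Appendix E. For comparison, Theorem 6.3 of [1] asserts that, for bounded $c$ and with the same probability,
$$
U(\varepsilon)\le\widehat U^*(\varepsilon)+\mathcal O\left(\sqrt{\frac{\log(K/\delta)}{K}}+\frac1K\sum\sqrt{\frac1{n_k}\log\frac{Kn_k}{\varepsilon\delta}}\right). \tag{3}
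$$
Here $\widehat U^*$ maximizes the same objective as $\widehat U$, subject to
$$
\rho_k\ge\frac\varepsilon K,\qquad \frac1K\sum\rho_k\le\varepsilon\Big(1+\frac1K\Big)+c_1\sqrt{\frac{\log((K+2)/\delta)}{K}}.
$$

Adding $\varepsilon/K$ to each radius maps our feasible set into this one and cannot decrease the objective. Hence $\widehat U\le\widehat U^*$ for every $c_1\ge0$. The gap in (2) is at most $7\sqrt{\log(K/\delta)/K}$ as soon as $K/\delta\ge2$. Thus (2) implies (3), even with $c_1=0$ and with the term involving the $n_k$ deleted.

## 7. Optimality, Privacy, and Computational Efficiency

**Remark 7.1 (Optimality of the rate).** The order $K^{-1/2}$ in (2) cannot be improved, however large the datasets are. Take $\mu$ and $\ell$ from Remark 5.3, with $c(z,z')=\mathbf 1(z\ne z')$ and $\varepsilon\le1/2$. Moving mass $\varepsilon$ from the first client type to the second shows that $U(\varepsilon)\ge1/2+\varepsilon$. On the other hand, $\widehat{\mathsf{QV}}_k(\rho)\le r_k+\rho$. Hence $U(\varepsilon)-\widehat U(\varepsilon)\ge\frac12-\frac1K\sum r_k$. By the central limit theorem, the right-hand side exceeds $K^{-1/2}$ with probability tending to a positive constant.

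**Remark 7.2 (Privacy and computation).** Our certificates use the same kinds of queries as those of [1]. The couplings appear only in the analysis. Mixing two couplings mixes their costs and losses linearly, so each $\widehat{\mathsf{QV}}_k$ is concave. Computing $\widehat U$ is therefore a concave maximization over a simplex.

## 8. Conclusion

The Wasserstein certificate of [1] follows by trimming one population attack and applying it to the sample. The argument shows that the certificate is valid with a gap depending only on the number of clients and the confidence level, even when each client holds a single observation. As in [1], the model and the budget are fixed before the evaluation data are drawn.

## Appendix A. Complementary Review of Previous Works

### A.1 Wasserstein certificates

The problem, the query model and the budget-allocation certificate are due to [1], whose Appendix E is the only earlier proof of (3) that we know. It rests on the duality theorem of Blanchet and Murthy [4], in the form used by Sinha et al. [5], and on four further lemmas. For a single population, the generalization bounds of [5, 6, 7] also start from duality. They hold uniformly over classes of models, a question we do not address.

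The closest recent work is by Xu, Lanzetti and Paccagnan [8], who treat binary losses and general costs for a single population. They avoid discretizing the multiplier by combining duality with a uniform confidence band for the distribution of the cost of causing an error. Their bounds are two-sided and simultaneous in the radius, which (2) is not. Our proof needs neither duality nor a confidence band, and it covers all bounded losses and two-level sampling.

### A.2 Origins of the tools

Bounding an empirical robust risk from below by perturbing the sample points is standard; see Kuhn et al. [9]. Discarding the largest observations to fall below the mean with high probability underlies Anderson's confidence bound [10]. Threshold selection under a sum constraint was studied by Coffman, Flatto and Weber [11]. Lemma B.1 is a simple variant of these ideas. Our contribution is to show that, applied to sampled couplings, it replaces the whole dual analysis.

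For $f$-divergences, passing to quantile coordinates and assigning weights by rank follows the approach of Levy et al. [12] to the bias of empirical robust risks. Cauchois et al. [13] reduce worst-case quantiles to ordinary ones. Weighted DKW inequalities for a fixed target appear in [14] and in Appendix B of [1].

## Appendix B. Meeting a Budget by Trimming

Think of $X_k$ as the cost of a move and $Y_k$ as its reward.

**Lemma B.1.** *Let $(X_k,Y_k)$, $k\in[K]$, be independent pairs, with $X_k\ge0$ integrable and $Y_k\in[0,1]$. Put $x=\frac1K\sum\mathbb EX_k$ and $y=\frac1K\sum\mathbb EY_k$, and let $0<\eta<1$. With probability at least $1-2e^{-2K\eta^2}$, some set $S\subseteq[K]$ satisfies*
$$
\frac1K\sum_{k\in S}X_k\le x,\qquad \frac1K\sum_{k\in S}Y_k\ge y-2\eta .
$$

*Proof.* Let $\tau\in[0,\infty)$ be a $(1-\eta)$-quantile of the average of the laws of the $X_k$, so that
$$
\frac1K\sum\mathbb P(X_k>\tau)\le\eta\le\frac1K\sum\mathbb P(X_k\ge\tau).
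$$
Set $I_k=1$ if $X_k<\tau$ and $I_k=0$ if $X_k>\tau$. Decide ties by independent coins, with a common bias chosen so that $\frac1K\sum\mathbb P(I_k=0)=\eta$. A cancelled move costs at least $\tau$ and earns at most $1$, so
$$
\frac1K\sum\mathbb E[I_kX_k]\le x-\eta\tau,\qquad \frac1K\sum\mathbb E[I_kY_k]\ge y-\eta .
$$
Take $S=\{k:I_k=1\}$. Since $I_kX_k\in[0,\tau]$ and $I_kY_k\in[0,1]$, Hoeffding's inequality shows that each claimed inequality fails with probability at most $e^{-2K\eta^2}$. (If $\tau=0$, the first cannot fail.) ∎

## Appendix C. Proofs of the Statements in Section 4

*Proof of Lemma 4.1.* By Hoeffding's inequality conditional on $P_k$, the bound $r_k\le\widehat r_k+t_k$ fails with probability at most $e^{-L}$.

For $u\in(0,1)$, let $q(u)=\sup\{\lambda:p(\lambda)\ge u\}$. Since $p$ is nonincreasing and left-continuous,
$$
q(u)\ge\lambda\iff u\le p(\lambda). \tag{4}
$$
Thus $q$ maps the uniform law to the law of $R$ under $\mu$. For the second assertion we may therefore take $r_k=q(u_k)$ with independent uniform $u_k$. Then $p_K=G\circ p$, where $G$ is the empirical CDF of the $u_k$.

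Suppose $p(\lambda)>p_K(\lambda)+\gamma$ for some $\lambda$, and write $p_K(\lambda)=j/K$. Then $s_j=j/K+\gamma<p(\lambda)\le1$, and $G(s_j)\le G(p(\lambda))=s_j-\gamma$. There are at most $K$ points $s_j<1$, and at each one this deviation has probability at most $e^{-2L}$ by Hoeffding's inequality. The total failure probability is at most $Ke^{-L}+Ke^{-2L}\le\delta$. ∎

## Appendix D. Proofs of the Statements in Section 5

*Proof of Theorem 5.2.* Write $\mathbb E_\mu[d\mu'/d\mu\mid R]=g(R)$ with $0\le g\le\Lambda$, and put $v=g\circ q$. By (4) and conditional Jensen's inequality,
$$
\int_0^1v=1,\qquad\int_0^1f(v)\le\varepsilon,\qquad\mu'(R\ge\lambda)=\int_0^{p(\lambda)}v .
$$
Relabel the clients so that $r_1\ge\dots\ge r_K$, and define
$$
\alpha_k=K\int_{(k-1)/K}^{k/K}v .
$$
Jensen's inequality on each interval gives $\alpha\in\mathcal A$. The clients with $r_k\ge\lambda$ are the first $Kp_K(\lambda)$, so (1) yields
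$$
\mu'(R\ge\lambda)\le\int_0^{p_K(\lambda)}v+\Lambda\gamma=\frac1K\sum\alpha_k\mathbf 1(r_k\ge\lambda)+\Lambda\gamma .
$$
Integrating over $\lambda\in[0,1]$ gives $\mathbb E_{\mu'}R\le\frac1K\sum\alpha_kr_k+\Lambda\gamma$. Both claims now follow from $r_k\le\widehat r_k+t_k$ and $0\le\alpha_k\le\Lambda$. ∎

*Proof of Corollary 5.4.* Let $w=d\mu'/d\mu$ and $\widetilde w=\min\{\Lambda,\max\{w,a\}\}$. The mean of $\widetilde w$ under $\mu$ is continuous in $a$, at most $1$ at $a=0$, and at least $1$ at $a=1$. Choose $a\in[0,1]$ to make it $1$.

Since $\widetilde w$ lies between $w$ and the minimizer $1$ of the convex function $f_0$,
$$
\mathbb E_\mu f(\widetilde w)=\mathbb E_\mu f_0(\widetilde w)\le\mathbb E_\mu f_0(w)\le\varepsilon .
$$
So Theorem 5.2 applies to $\widetilde w\,d\mu$. As $w\le\widetilde w+(w-\Lambda)_+$, passing back to $\mu'$ raises the expectation of a $[0,1]$-valued function by at most $\mathbb E_\mu(w-\Lambda)_+$. Convexity gives $f_0(t)\ge(t-1)f_0(\Lambda)/(\Lambda-1)$ for $t\ge\Lambda$. Hence $\mathbb E_\mu(w-\Lambda)_+\le\varepsilon(\Lambda-1)/f_0(\Lambda)$. ∎

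## Appendix E. Proofs of the Statements in Section 6

*Proof of Theorem 6.2.* Write $U=U(\varepsilon)$ and $\eta=\sqrt{\log(4/\delta)/(2K)}$. We may assume $\eta<1$, since otherwise (2) is trivial. With this $\eta$, the failure probability in Lemma B.1 is at most $\delta/2$.

**Fixing an attack.** Choose $\mu'$ within $\varepsilon$ of $\mu$ with $\mathbb E_{\mu'}R\ge U-\eta/2$. Couple $P\sim\mu$ and $Q\sim\mu'$ at expected cost less than $\varepsilon/(1-\eta/2)$. Then, independently with probability $\eta/2$, reset $Q$ to $P$. The resulting pair satisfies
$$
P\sim\mu,\qquad\mathbb E\,\mathcal W_c(P,Q)<\varepsilon,\qquad\mathbb E\,R(Q)\ge U-\eta .
$$

**Part I: the clients.** Generate the $P_k$ as the first coordinates of independent copies $(P_k,Q_k)$ of this pair. Apply Lemma B.1 with costs $\mathcal W_c(P_k,Q_k)$ and rewards $R(Q_k)$. With probability at least $1-\delta/2$, some $S\subseteq[K]$ satisfies
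$$
\frac1K\sum_{k\in S}\mathcal W_c(P_k,Q_k)<\varepsilon,\qquad\frac1K\sum_{k\in S}R(Q_k)\ge U-3\eta . \tag{5}
$$

**Part II: the datasets.** Fix any $(P_k,Q_k)_{k\in[K]}$ and $S$ satisfying (5). For $k\notin S$, let $\pi_k$ be the diagonal coupling of $P_k$ with itself, which costs nothing. For $k\in S$, choose couplings $\pi_k$ of $P_k$ and $Q_k$ close enough to optimal that $\frac1K\sum\mathbb E_{\pi_k}c\le\varepsilon$.

Generate the datasets as the first coordinates of independent pairs $(Z_{ki},Z'_{ki})\sim\pi_k$, $i\in[n_k]$, and put
$$
X_k=\frac1{n_k}\sum_{i=1}^{n_k}c(Z_{ki},Z'_{ki}),\qquad Y_k=\frac1{n_k}\sum_{i=1}^{n_k}\ell(Z'_{ki}).
$$
Moving each $Z_{ki}$ to $Z'_{ki}$ transports $\widehat P_k$, at cost $X_k$, to a distribution with risk $Y_k$. Therefore
$$
\widehat{\mathsf{QV}}_k(X_k)\ge Y_k .
$$

The pairs $(X_k,Y_k)$ are independent, with $\frac1K\sum\mathbb EX_k\le\varepsilon$ and $\frac1K\sum\mathbb EY_k\ge U-3\eta$. By Lemma B.1, with probability at least $1-\delta/2$, some $T\subseteq[K]$ satisfies
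$$
\frac1K\sum_{k\in T}X_k\le\varepsilon,\qquad\frac1K\sum_{k\in T}Y_k\ge U-5\eta .
$$
The radii $\rho_k=X_k$ for $k\in T$ and $\rho_k=0$ otherwise are then feasible, and they show that $\widehat U(\varepsilon)\ge U-5\eta$.

The event $\widehat U(\varepsilon)\ge U-5\eta$ involves only the datasets. Their conditional law is $\bigotimes_kP_k^{\otimes n_k}$ whichever $\pi_k$ we chose, so no measurable selection of couplings is needed. This event has conditional probability at least $1-\delta/2$ whenever (5) holds for some $S$. Its overall probability is thus at least $(1-\delta/2)^2\ge1-\delta$. ∎
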